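\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{consequence}{Consequence}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Minimal denominators of triangular factorizations
in polynomial domains of characteristic zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimal denominators of triangular factorizations}
\institute{}
\maketitle

\begin{abstract}
The Bruhat decomposition of the generic matrix of order $n$ has in its
denominators $n-1$ minors, of total degree $n(n-1)/2$, which do not divide the
determinant. We prove that in characteristic zero no factorization into any
number of triangular matrices lowers this degree. For almost all complex
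matrices of order $n\ge3$ and degree $d\ge n^2-3$ in three or more variables,
the classical value $dn(n-1)/2$ is also the minimum. For almost all complex
matrices of order $n\ge4$ and degree one in two variables it can be improved,
and the minimum is $\lfloor (n-1)(n-2)/6\rfloor+1$.
\end{abstract}

\section{Introduction}

The Bruhat decomposition writes a matrix as $A=VwU$, with upper triangular $V$
and $U$ and a permutation matrix $w$. Grigoriev \cite{Gr} extended it to
singular matrices. Malaschonok \cite{M13} constructed it over a commutative
domain $R$. In his form $V$ and $U$ have elements in $R$, and the nonzero
elements of $w$ are fractions $(\alpha^{k-1}\alpha^k)^{-1}$, where $\alpha^k$
is a minor of $A$ of order $k$.

For a nonsingular matrix of order $n$ the last of these minors is $\pm\det A$.
The other ones come from the method. Where they vanish the decomposition breaks
down, although the matrix may remain invertible. We call such denominators
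\emph{extraneous}. For the generic matrix, whose elements are independent
variables, their total degree is $1+2+\dots+(n-1)=\binom n2$. We want to know
how far this number can be lowered when any pivoting, any number of triangular
factors and even bordering by an identity block are allowed.

The same minors occur in the elimination of Bareiss \cite{Ba}, in the
fraction-free $LU$ form of \cite{ZJ} and in the later algorithm \cite{M20}. The
pivoting strategies which give the Bruhat decomposition are studied in
\cite{DPS}. The closest work on the size of the denominators is that of
Middeke, Jeffrey and Koutschan \cite{MJK}. They find common factors which can
be cancelled in the form with two triangular matrices.

Longer products can do much better than this form. Over a Euclidean domain
they need no denominators. By Suslin's theorem \cite{Su} the same holds for
invertible matrices of order $n\ge3$ over a polynomial ring over a field. For
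the generic matrix of order $n\ge2$ in characteristic zero some extraneous
denominator is necessary, for a classical reason: $\pi_3(SL_n(\CC))$ is stably
nonzero, while $\pi_3$ of a triangular group is zero. We know of no earlier
lower bound for its degree beyond this.

In this paper we prove the following results in characteristic zero.
\begin{itemize}
\item For the generic matrix the minimum is exactly $\binom n2$. More
generally, the Bruhat decomposition is optimal for every generic staircase
matrix (Theorem~\ref{main}).
\item For almost all complex matrices of order $n\ge3$ and degree $d$, the
value $d\binom n2$ can be lowered by at most $(n^2-2)/3$ in two variables, and
by at most $(n^2-2)/(d+2)$ in three or more variables (Theorem~\ref{few}).
\item For $d=1$, two variables and $n\ge4$ this bound, rounded to an integer,
is attained. The gain is asymptotically a factor of three
(Theorem~\ref{plane}).
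\item For the generic square matrix of rank $r$, $2\le r<n$, the denominators
of \cite{M13} are optimal if and only if $r=n-1$ (Theorem~\ref{sing}).
\end{itemize}

We attach a differential 2-form to a factorization and restrict the matrix to a
curve. The form contains the symplectic form of a conjugacy class of matrices,
and this part vanishes once the zeros of the denominators are held fixed. So
there must be many zeros.

The ingredients have known origins. Differential 2-forms were used as
obstructions by Mumford \cite{Mu} for zero-cycles, and by van der Kallen
\cite{vdK} for the \emph{number} of elementary factors over $\CC[x]$. Our form
comes from the Polyakov--Wiegmann identity \cite{PW}. Theorem~\ref{compare} is a
differential version of the fact that $K_2$ of a field is generated by symbols
\cite{Mi}, and we prove it directly. The relation between leading minors and the
symplectic form is known from the Gelfand--Zeitlin system \cite{KW}. The use of
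a cusp in Section~\ref{secfew} is suggested by the known relation between $SK_1$
of a cuspidal curve and differentials (see \cite{Kr}).

\section{Triangular factorizations and their denominators}

Let $K$ be a field of characteristic zero, $R=K[x_1,\dots,x_v]$, and let $F$ be
the field of fractions of $R$. Degree always means total degree. Let
$A\in R^{n\times n}$ and $\det A\ne0$.

\begin{definition}
A \emph{triangular factorization} of $A$ is a sequence $T=(T_1,\dots,T_s)$ of
upper or lower triangular matrices over $F$, all of one order $N\ge n$, with
$$T_1T_2\cdots T_s=\diag(A,I_{N-n}).$$
Its \emph{extraneous denominator} is the product of the distinct irreducible
polynomials which divide the reduced denominator of an element of some $T_i$
and do not divide $\det A$. We denote by $\ve(A)$ the least degree of the
extraneous denominator, over all $s$, $N$ and $T$.
\end{definition}

For a commutative ring $S$, let $\cT_N(S)$ be the group generated by the
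invertible triangular matrices of order $N$ over $S$. It contains all
permutation matrices, so the definition allows pivoting. If $S$ is a field,
then $\cT_N(S)=GL_N(S)$.

If $f$ is the extraneous denominator of $T$, then every $T_i$ is invertible over
$R[1/(f\det A)]$, because $\prod\det T_i=\det A$. Hence $\ve(A)$ is the least
degree of a nonzero $f\in R$ such that
$$\diag(A,I_{N-n})\in\cT_N\bigl(R[1/(f\det A)]\bigr)\quad\text{for some }N.$$

Let $\alpha^k_{i,j}$ be the minor of $A$ in the rows $1,\dots,k-1,i$ and the
columns $1,\dots,k-1,j$. Put $\alpha^k=\alpha^k_{k,k}$ and $\alpha^0=1$. We
shall use the following result (see \cite{M13}, \cite{ZJ}).

\begin{theorem}[LDU decomposition]\label{ldu}
Let $A$ be a matrix of order $n$ and rank $r$ over a commutative domain, with
$\alpha^1,\dots,\alpha^r\ne0$. Then $A=LDU$, where $L=(\alpha^j_{i,j})$ is lower
triangular of size $n\times r$, $U=(\alpha^i_{i,j})$ is upper triangular of size
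$r\times n$, and $D=\diag(\alpha^0\alpha^1,\dots,\alpha^{r-1}\alpha^r)^{-1}$.
\end{theorem}

\begin{consequence}
If the elements of $A$ have degree at most $d$ and all its leading minors are
nonzero, then
\begin{equation}\label{upper}
\ve(A)\le \deg(\alpha^1\cdots\alpha^{n-1})\le d\binom n2 .
\end{equation}
\end{consequence}

We also consider matrices with a staircase of zeros. A \emph{shape} is a
nondecreasing function $h$ on $\{1,\dots,n\}$ with integer values
$j\le h(j)\le n$. A position $(i,j)$ is \emph{admissible} if $i\le h(j)$. A
matrix has shape $h$ if it is zero in all other positions. Let $X_h$ be the
matrix of shape $h$ with independent variables in the admissible positions, and
let
$$\ell(h)=\sum_{j=1}^n (h(j)-j)$$
be the number of these positions below the diagonal. For $h\equiv n$ we get the
generic matrix and $\ell(h)=\binom n2$.

A \emph{run} is a maximal sequence of admissible positions
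$$(i,j),\ (i+1,j+1),\ \dots,\ (i+k-1,j+k-1),\qquad i>j.$$
Its \emph{minor} is the minor of order $k$ which has these positions as its
diagonal. The runs partition the admissible positions below the diagonal. So
the product $f_h$ of the minors of all runs of $X_h$ is a nonzero polynomial of
degree $\ell(h)$.

\begin{theorem}[Bruhat decomposition of a staircase matrix]\label{stair}
Let $B$ be a matrix of shape $h$ over a commutative ring $S$. If $\det B$ and the
minors of all runs are invertible, then $B=VwU$, where $w$ is a permutation
matrix and $V$, $U$ are invertible upper triangular matrices over $S$.
\end{theorem}

\begin{proof}
We use induction on $n$. The case $n=1$ is clear. Put $p=h(1)$. The element
$b_{p,1}$ is invertible: it divides $\det B$ if $p=1$, and otherwise it divides
the minor of the run which starts at $(p,1)$.

Clear the rest of the first column by means of row $p$, and then the rest of row
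$p$ by means of the first column. These operations multiply $B$ on the left and
on the right by upper unitriangular matrices. Delete row $p$ and the first
column. The remaining matrix $B'$ has shape $h'(j)=h(j+1)-1$, and
$\det B=\pm b_{p,1}\det B'$. A position $(i,j)$ is admissible for $h'$ if and
only if $(i+1,j+1)$ is admissible for $h$.

Consider a run of $h'$ of length $k$ which starts at $(i,j)$. There are two cases.

(1) Let $(i,j)$ not be admissible for $h$. Then $i>p$, and a run of $h$ of length
$k$ starts at $(i+1,j+1)$. Its rows were not changed, so the two minors are equal.

(2) Let $(i,j)$ be admissible for $h$. Then $j=1$ by maximality, so $i\le p$, and
$(i,1),\dots,(i+k,k+1)$ is a run of $h$. It meets row $p$, since otherwise it
could be continued. Its minor is therefore $\pm b_{p,1}$ times the minor of the
given run of $B'$.

So $B'=V'w'U'$ by induction. It remains to put back the deleted row and column.
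The matrices $V'$ and $U'$ stay upper triangular when a row and a column of the
identity are inserted at the places $p$ and $1$ respectively, and $b_{p,1}$ is
absorbed in $U$. \qed
\end{proof}

\begin{consequence}\label{stairup}
The matrix $X_h$ has a Bruhat decomposition whose extraneous denominator divides
$f_h$. In particular, $\ve(X_h)\le\ell(h)$.
\end{consequence}

\section{The differential form of a factorization}

Let $\cD$ be the complex vector space of all derivations of the field $\CC$. We
need two standard facts.

(D1) If $z_1,\dots,z_s$ are algebraically independent over a subfield
$K_0\subset\CC$, then the derivations which vanish on $K_0$ take arbitrary values
on $z_1,\dots,z_s$.

(D2) A derivation which vanishes on the coefficients of a nonzero polynomial in
one variable vanishes on its roots.

Let $E$ be a field of rational functions over $\CC$. We extend each
$\partial\in\cD$ to $E$ by letting it vanish on the variables. Thus \emph{we
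differentiate the coefficients and not the variables}. A 1-form is a linear map
$\cD\to E$, and a 2-form is an alternating bilinear map $\cD\times\cD\to E$. We
write
$$\dd a(\partial)=\partial a,\qquad [a]=\frac{\dd a}{a},\qquad
(\beta\wedge\beta')(\partial,\partial')=
\beta(\partial)\beta'(\partial')-\beta(\partial')\beta'(\partial).$$
A 2-form is \emph{logarithmic} if it is an integer combination of forms
$[a]\wedge[b]$ with $a,b\in E^*$. The sign $\equiv$ between 2-forms means that
their difference is logarithmic.

For $G,H\in GL_N(E)$ put
$$c(G,H)=\tr\bigl(G^{-1}\dd G\wedge \dd H\,H^{-1}\bigr).$$
Then
\begin{equation}\label{cocycle}
c(G,H)+c(GH,M)=c(G,HM)+c(H,M).
\end{equation}
Indeed, by the Leibniz rule both sides are equal to
$$c(G,H)+c(H,M)+\tr\bigl(G^{-1}\dd G\wedge H\,\dd M\,M^{-1}H^{-1}\bigr).$$

\begin{definition}
A \emph{word} is a sequence $T=(T_1,\dots,T_s)$ of matrices in $GL_N(E)$, called
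its letters. The \emph{form of the word} is
$$\eta(T)=\sum_{i=2}^s c(T_1\cdots T_{i-1},T_i).$$
\end{definition}

By (\ref{cocycle}) the multiplication
$(G,\xi)(H,\xi')=(GH,\xi+\xi'+c(G,H))$ is associative, and $\eta(T)$ is the
second component of $(T_1,0)\cdots(T_s,0)$. This gives the following property.

\begin{property}[Substitution]\label{subst}
If a letter $G$ of a word is replaced by a word $W$ with product $G$, then
$\eta(W)$ is added to the form of the word.
\end{property}

\begin{theorem}[Comparison of two factorizations]\label{compare}
If two words $T$ and $T'$ of triangular matrices have the same product, then
$\eta(T)\equiv\eta(T')$.
\end{theorem}

\begin{proof}
(1) If $G$ and $H$ are both upper or both lower triangular, then
\begin{equation}\label{same}
c(G,H)=\sum_i[g_{ii}]\wedge[h_{ii}]\equiv0 .
\end{equation}
Call a matrix \emph{simple} if it is upper triangular or has the form
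$I+a\,e_{i+1,i}$, where $e_{i+1,i}$ is a matrix unit. Every invertible lower
triangular matrix is a product of a diagonal matrix and matrices of the latter
form. By (\ref{same}) and Property~\ref{subst} we may assume that all letters of
$T$ and $T'$ are simple.

(2) If all leading minors of $G$ are nonzero, write $G=LU$ with $L$ lower
unitriangular and $U$ upper triangular, and put $\sigma(G)=c(L,U)$. We claim that
\begin{equation}\label{step}
\sigma(GH)\equiv\sigma(G)+c(G,H)
\end{equation}
if $H$ is simple and all leading minors of $G$ and $GH$ are nonzero. By
(\ref{cocycle}) the right side is $c(L,UH)+c(U,H)$. For upper triangular $H$ the
claim now follows from (\ref{same}).

Let $H=I+a\,e_{i+1,i}$. Then $UH=H'U'$, where $H'=I+a'e_{i+1,i}$ and $U'$ is upper
triangular. In the rows and columns $i,i+1$ this equality reads
$$\begin{pmatrix}p&q\\0&r\end{pmatrix}\begin{pmatrix}1&0\\a&1\end{pmatrix}=
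\begin{pmatrix}1&0\\a'&1\end{pmatrix}\begin{pmatrix}p'&q\\0&r'\end{pmatrix},
\qquad p'=p+qa,\quad a'=\frac{ra}{p'},\quad r'=\frac{pr}{p'} .$$
Here $p'\ne0$, because the leading minor of order $i$ of $GH$ is nonzero. By
(\ref{cocycle}) and (\ref{same}),
$$\sigma(GH)=c(LH',U')\equiv c(L,UH)+c(H',U').$$
So we have to show that $c(U,H)\equiv c(H',U')$. We have
$$c(U,H)=(U^{-1}\dd U)_{i,i+1}\wedge\dd a,\qquad
c(H',U')=\dd a'\wedge(\dd U'\,U'^{-1})_{i,i+1},$$
and these expressions depend only on the displayed blocks. If $qa=0$, both are
zero. Otherwise put $z=qa/p=qa'/r'$ and $\beta=[q/(ra)]$. Then
\begin{align*}
c(U,H)&=z\,[q/r]\wedge[a]=z\,\beta\wedge[a],\\
c(H',U')&=z\,[ra/p']\wedge[q/p']=-z\,\beta\wedge[q/p'] .
\end{align*}
Since $qa/p'=z/(1+z)$, the difference is
$$z\,\beta\wedge\Bigl[\frac z{1+z}\Bigr]=\beta\wedge[1+z]\equiv0 .$$
This proves (\ref{step}).

(3) Choose $G_0\in GL_N(\QQ)$ so that $G_0$ and all the matrices
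$G_0T_1\cdots T_i$ and $G_0T'_1\cdots T'_i$ have nonzero leading minors. This is
possible, because these minors are finitely many nonzero polynomials in the
elements of $G_0$. Since $\dd G_0=0$, we have $\sigma(G_0)=0$ and
$c(G_0G,H)=c(G,H)$. Repeated use of (\ref{step}) shows that both $\eta(T)$ and
$\eta(T')$ are congruent to $\sigma(G_0\Pi)$, where $\Pi$ is the common product.
\qed
\end{proof}

\section{Factorizations along a curve}

In this section $E=\CC(t)$. All our lower bounds follow from the next theorem.

\begin{theorem}[Dimension bound]\label{dim}
Let $A(t)=A_0+A_1t+\dots+A_\nu t^\nu$ be a complex matrix polynomial of order $n$
whose determinant has exactly $n\nu$ distinct roots. Let $q\in\CC[t]$ be a
multiple of $\det A(t)$ with $q(0)\ne0$. Let $T$ be a word of triangular
matrices, invertible over $\CC[t][1/q]$, with product $\diag(A(t),I)$. Suppose
that a subspace $\cV\subset\cD$ satisfies two conditions:

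{\rm(a)} every $\partial\in\cV$ vanishes on the elements of $A_0$ and on the
roots of $q$;

{\rm(b)} for all $\partial,\partial'\in\cV$ the Taylor series of
$\eta(T)(\partial,\partial')$ at $t=0$ has no linear term.

\noindent Then
$$\dim\{\partial A(t):\partial\in\cV\}\le \nu\binom n2 .$$
\end{theorem}

\begin{proof}
(1) We first recall the classical splitting into linear factors:
\begin{equation}\label{split}
A(t)=A_0B_1\cdots B_\nu,\qquad B_k=Z_k(I+t\Lambda_k)Z_k^{-1}.
\end{equation}
Here $Z_k\in GL_n(\CC)$, $\Lambda_k=\diag(\lambda_{k1},\dots,\lambda_{kn})$, and
the numbers $-1/\lambda_{ki}$ are the roots of $\det A(t)$.

Let $\nu\ge1$. The matrix $A_\nu$ is invertible and the roots $\tau$ are simple.
So $A(t)^{-1}=\sum_\tau C_\tau/(t-\tau)$, where $A(\tau)C_\tau=0$. The columns of
the matrices $C_\tau$ span $\CC^n$, since $A(t)^{-1}$ is nonsingular. Each kernel
of $A(\tau)$ is a line. Hence there are $n$ distinct roots $\tau_i$ whose kernel
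vectors are the columns of an invertible matrix $Z$. Column $i$ of $A(t)Z$ is
divisible by $1-t/\tau_i$. So $A(t)$ has the right factor
$Z\diag(1-t/\tau_i)Z^{-1}$ with a quotient of degree $\nu-1$. Induction gives
(\ref{split}); the constant factor is found by putting $t=0$.

(2) Take the word $(A_0,B_1,\dots,B_\nu)$. Replace each $B_k$ by
$(Z_k,I+t\Lambda_k,Z_k^{-1})$. Then replace $A_0$ and the $Z_k^{\pm1}$ by words
of complex triangular matrices, and border all letters by an identity block. We
obtain a word $T'$ of triangular matrices, invertible over $\CC[t][1/q]$, with
the same product as $T$.

Fix $\partial,\partial'\in\cV$ and consider the rational function
$$\xi=(\eta(T)-\eta(T'))(\partial,\partial')\in\CC[t][1/q].$$
Its finite poles can lie only at the roots of $q$. For any function
$a=z\prod_\tau(t-\tau)^{m_\tau}$ in $\CC(t)^*$ we have
$$\frac{\partial a}{a}=\frac{\partial z}{z}-\sum_\tau
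\frac{m_\tau\,\partial\tau}{t-\tau}.$$
This expression is bounded at infinity, and by (a) it has no pole at a root of
$q$. The same is true for $\partial'$, and so by Theorem~\ref{compare} it is true
for $\xi$. Hence $\xi$ is a constant. By (b), the function
$\eta(T')(\partial,\partial')$ has no linear term at $t=0$.

(3) We compute this linear term by Property~\ref{subst}, restricting all forms to
$\cV$. The words for $A_0$ and $Z_k^{\pm1}$ contribute terms which do not depend
on $t$. The word $(A_0,B_1,\dots,B_\nu)$ contributes $O(t^2)$, because $\dd A_0=0$
and $\dd B_k=O(t)$.

Put $\theta^k=Z_k^{-1}\dd Z_k$. By (a) we have $\dd\Lambda_k=0$. So the word
$(Z_k,I+t\Lambda_k,Z_k^{-1})$ contributes
$$-\tr\bigl((I+t\Lambda_k)^{-1}\theta^k(I+t\Lambda_k)\wedge\theta^k\bigr)
=-\sum_{i,j}\frac{1+t\lambda_{kj}}{1+t\lambda_{ki}}\,
\theta^k_{ij}\wedge\theta^k_{ji}.$$
Collecting the coefficients of $t$, we obtain
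\begin{equation}\label{kks}
2\sum_{k=1}^\nu\sum_{i<j}(\lambda_{ki}-\lambda_{kj})\,
\theta^k_{ij}\wedge\theta^k_{ji}=0\quad\text{on }\cV\times\cV .
\end{equation}

(4) Let $\Theta:\cV\to\CC^{\nu n(n-1)}$ send $\partial$ to the list of all
$\theta^k_{ij}(\partial)$ with $i\ne j$. The numbers $\lambda_{ki}$ are distinct.
So (\ref{kks}) says that a nondegenerate alternating form on $\CC^{\nu n(n-1)}$
vanishes on $\Theta(\cV)$. Therefore $\dim\Theta(\cV)\le\nu\binom n2$. Finally,
$$\partial B_k=t\,Z_k\bigl(\theta^k(\partial)\Lambda_k-
\Lambda_k\theta^k(\partial)\bigr)Z_k^{-1}$$
does not involve the diagonal of $\theta^k(\partial)$. By (\ref{split}),
$\partial A(t)$ is a linear function of $\Theta(\partial)$. \qed
\end{proof}

\section{The generic matrix}

\begin{theorem}[Main theorem]\label{main}
Over a field of characteristic zero, $\ve(X_h)=\ell(h)$ for every shape $h$, and
the minimum is attained by a Bruhat decomposition. In particular,
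$\ve(X)=\binom n2$ for the generic matrix $X$ of order $n$.
\end{theorem}

\begin{proof}
By Consequence~\ref{stairup} we need only the lower bound. Let $T$ be a triangular
factorization of $X_h$ with extraneous denominator $f$. Write the elements of its
factors as polynomials divided by powers of $f\det X_h$. The coefficients of these
polynomials and of $f$ generate a finitely generated field $K_0$, which we embed
in $\CC$.

Choose a rational matrix $A_0$ of shape $h$ with $f(A_0)\det A_0\ne0$. Choose a
complex matrix $A_1$ of shape $h$ whose $\binom{n+1}2+\ell(h)$ admissible elements
are algebraically independent over $K_0$. Substitute $A(t)=A_0+tA_1$ for $X_h$,
and put $q=f(A(t))\det A(t)$. We get a word $T(t)$ of triangular matrices which
are invertible over $\CC[t][1/q]$, and $q(0)\ne0$.

The polynomial $\det A(t)$ has $n$ distinct roots. Indeed, its coefficient of
$t^n$ and its discriminant are polynomials over $\QQ$ in the admissible elements
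of $A_1$. They do not vanish at the matrix $A_0\diag(1,2,\dots,n)$, which has
shape $h$.

Let $\cD_0$ be the space of derivations which vanish on $K_0$. The matrices
$T_i(0)$ have elements in $K_0$. So $\partial T_i(t)=O(t)$ for $\partial\in\cD_0$,
and $\eta(T(t))=O(t^2)$ on $\cD_0\times\cD_0$.

Let $\cV\subset\cD_0$ consist of the derivations which vanish on the roots of $q$.
It satisfies (a) and (b), and its codimension in $\cD_0$ is at most $n+\deg f$. By
(D1), the space $\{\partial A(t):\partial\in\cD_0\}$ has dimension
$\binom{n+1}2+\ell(h)$. Theorem~\ref{dim} with $\nu=1$ gives
$$\binom{n+1}2+\ell(h)-n-\deg f\le\binom n2 ,$$
that is, $\deg f\ge\ell(h)$. \qed
\end{proof}

\begin{consequence}
Consider any method which writes a nonsingular matrix over a commutative domain as
a product of triangular and permutation matrices over the field of fractions. On
the generic matrix over $\mathbb Z[x_{11},\dots,x_{nn}]$ its extraneous
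denominator has degree at least $\binom n2$. The decomposition of
Theorem~\ref{ldu} attains this bound.
\end{consequence}

\section{Matrices in a fixed number of variables}\label{secfew}

For one variable the Euclidean algorithm gives $\ve(A)=0$. We show that two
variables already force large denominators, even if the factorization is chosen
separately for each matrix.

\begin{definition}
A matrix over $\CC[x_1,\dots,x_v]$ of order $n$ is \emph{general of degree $d$} if
its elements have degree at most $d$ and all their $n^2\binom{d+v}v$ coefficients
are algebraically independent over $\QQ$.
\end{definition}

Almost all matrices of degree at most $d$, in the sense of Lebesgue measure, are
general.

\begin{theorem}[General matrix of degree $d$]\label{few}
Let $A$ be a general complex matrix of order $n\ge3$ and degree $d\ge1$ in $v$
variables. Then $\ve(A)\le d\binom n2$, and
$$\ve(A)\ge d\binom n2-\frac{n^2-2}{3}\ \text{ if } v=2,\qquad
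\ve(A)\ge d\binom n2-\frac{n^2-2}{d+2}\ \text{ if } v\ge3 .$$
In particular, $\ve(A)=d\binom n2$ if $v\ge3$ and $d\ge n^2-3$.
\end{theorem}

The coefficients of the factors may now depend on those of $A$, so we cannot make
the derivations vanish on them. We obtain condition (b) instead by restricting the
matrix to a curve with a cusp.

\begin{lemma}\label{curve}
Let either $e=3$ and $\gamma(t)=(t^2,t^3)$, or let $e$ be odd, $5\le e\le d+3$, and
$\gamma(t)=(t^2,\ t^{e-1}+t^3,\ t^e)$. Then the substitution of $\gamma(t)$ maps
the polynomials over $\QQ$ of degree at most $d$ onto the span of
$1,t^2,t^3,\dots,t^{ed}$.
\end{lemma}

\begin{proof}
The image lies in this span. It is enough to find in the image a polynomial of each
degree $2,3,\dots,ed$. For $e=3$ the monomials of degree $s$ give all degrees from
$2s$ to $3s$, and we take $s=1,\dots,d$.

In the second case denote the coordinates of $\gamma$ by $x,y,z$. Let
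$1\le s\le d$. The monomials $x^ay^bz^{s-b}$ with $0\le a\le d-s$ and $0\le b\le s$
have the degrees $es-b+2a$ in $t$. These fill the interval from $es-s$ to
$es+2(d-s)$. For $s<d$ there is no gap before the next interval, because
$e\le d+3\le 2d-s+2$. So all degrees from $e-1$ to $ed$ occur.

For even $j<e-1$ we have $t^j=x^{j/2}$. For odd $j$ with $3\le j\le e-2$ we have
$t^j=x^{(j-3)/2}(y-x^{(e-1)/2})$. Both expressions have degree at most $e-3\le d$
in $x,y$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{few}]
The leading minors of a general matrix are nonzero, so the upper bound is
(\ref{upper}).

If $v=2$ or $d=1$, take $e=3$. Otherwise let $e$ be the odd one of $d+2$ and
$d+3$. Take $\gamma$ from Lemma~\ref{curve}, complete it by zero coordinates, and
put $\nu=ed$.

Let $T$ be a triangular factorization of $A$ whose extraneous denominator $f$ has
degree $m$. Choose $p\in\QQ^v$ with $f(p)\det A(p)\ne0$ and substitute
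$p+\gamma(t)$ for the variables. Denote the results by $A(t)$, $f(t)$ and $T(t)$,
and put $q=f(t)\det A(t)$. Then
$$A(t)=A_0+A_2t^2+A_3t^3+\dots+A_\nu t^\nu .$$
By Lemma~\ref{curve}, the $\nu n^2$ elements of $A_0,A_2,\dots,A_\nu$ are linearly
independent linear forms over $\QQ$ in the coefficients of $A$. So they are
algebraically independent, and $\{\partial A(t):\partial\in\cD\}$ has dimension
$\nu n^2$. It also follows that $\det A(t)$ has $n\nu$ distinct roots, because this
is true for the particular matrix $\diag(1-t^\nu,1-2t^\nu,\dots,1-nt^\nu)$.

For any $\partial,\partial'\in\cD$, the function $\eta(T)(\partial,\partial')$ of
$x_1,\dots,x_v$ is regular at $p$. The substitution has rational coefficients, so
it commutes with the derivations and turns this function into
$\eta(T(t))(\partial,\partial')$. Since $\gamma(t)=O(t^2)$, the result has no
linear term. Thus (b) holds on the whole of $\cD$.

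Let $\cV$ consist of the derivations which vanish on the elements of $A_0$ and on
the coefficients of $\det A(t)/\det A_0$ and of $f(t)/f(0)$. By (D2) it satisfies
(a). Both polynomials have constant term $1$ and no linear term, and their degrees
are at most $n\nu$ and $em$. So the codimension of $\cV$ is at most
$n^2+(n\nu-1)+\max(em-1,0)$. Theorem~\ref{dim} gives
$$\max(em-1,0)\ \ge\ \nu n^2-n^2-n\nu+1-\nu\binom n2\ =\ \nu\binom n2-n^2+1 .$$
Since $\nu\ge3$ and $n\ge3$, the right side is at least $\binom{n-1}2>0$. Hence
\begin{equation}\label{em}
em\ \ge\ ed\binom n2-(n^2-2).
\end{equation}
For $v\ge3$ we have $e\ge d+2$, and both lower bounds follow. If $d\ge n^2-3$, then
$(n^2-2)/(d+2)<1$, which gives the last statement. \qed
\end{proof}

\section{Linear matrices in two variables}

The term subtracted in Theorem~\ref{few} cannot be omitted. In the following case
it gives the exact amount by which the decomposition of Theorem~\ref{ldu} can be
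improved.

\begin{theorem}[Improvement by a factor of three]\label{plane}
Let $A=A_0+xA_1+yA_2$ be a general complex matrix of degree one and order $n\ge4$.
Then
$$\ve(A)=\Bigl\lfloor\frac{(n-1)(n-2)}6\Bigr\rfloor+1 ,$$
and the minimum is attained with factors of order $n$.
\end{theorem}

Let $R=\CC[x,y]$, and let $G_0(S)$ denote the Grothendieck group of finitely
generated $S$-modules. We shall use three known results.

(K1) We have $K_1(R)=\CC^*$. For nonzero $q\in R$ the sequence
$$K_1(R)\to K_1(R[1/q])\to G_0(R/qR)$$
is exact. The second map sends a matrix over $R$ which is invertible over $R[1/q]$
to the class of its cokernel \cite[Chapters III and V]{We}.

(K2) Over a commutative Noetherian ring of dimension at most two, an invertible
matrix of order $n\ge4$ with trivial class in $K_1$ is a product of elementary
matrices of order $n$ \cite{Va}.

(R) Through any $3m-1$ points of the complex projective plane there passes a curve
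of degree $m$, possibly reducible or nonreduced, all of whose components are
rational. Indeed, the rational curves of degree $m$ form a family of dimension
$3m-1$. Its closure in the projective space of all curves meets any $3m-1$
hyperplanes, and a limit of rational curves has rational components
\cite[Section II.2]{Ko}.

\begin{proof}[of Theorem~\ref{plane}]
Put $g=\binom{n-1}2$. For $e=3$ and $d=1$, inequality (\ref{em}) says that
$3\ve(A)-1\ge g$. The least integer $m$ with $3m-1\ge g$ is $\lfloor g/3\rfloor+1$.
We show that a denominator of degree at most $m$ is sufficient.

(1) The singular locus of the determinant hypersurface has codimension four in the
space of matrices. By Bertini's theorem, the projective curve $C$ given by
$\det A=0$ is smooth of degree $n$. So it is irreducible of genus $g$, and
$S=R/(\det A)$ is a Dedekind domain.

The module $M=R^n/AR^n$ is an $S$-module of rank one, since $\det A$ is
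irreducible. Hence $[M]-[S]\in G_0(S)$ is an integer combination of the classes of
the residue fields $\CC_P$ of affine points of $C$. Such a combination depends only
on the class of the corresponding divisor on the affine curve. Add to this divisor
a multiple of a point at infinity, so that its degree becomes $g$. By the
Riemann--Roch theorem it is then equivalent to an effective divisor. Thus
\begin{equation}\label{points}
[M]-[S]=[\CC_{P_1}]+\dots+[\CC_{P_s}],\qquad s\le g\le 3m-1,
\end{equation}
for some affine points $P_i$.

(2) By (R), take a curve of degree $m$ with rational components through
$P_1,\dots,P_s$. Let $f$ be its affine equation, and put $q=f\det A$. Each $P_i$
lies on an irreducible affine rational curve on which $f$ vanishes. The
normalization of this curve is an open subset of the affine line. Its coordinate
ring $\widetilde S$ is a principal ideal domain and a finitely generated module over
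$R/qR$. A generator of the ideal of a point above $P_i$ gives an exact sequence
$$0\to\widetilde S\to\widetilde S\to\CC_{P_i}\to0 .$$
So $[\CC_{P_i}]=0$ in $G_0(R/qR)$. By (\ref{points}), $[M]=[S]$ in this group.

(3) Put $D=\diag(\det A,1,\dots,1)$. The cokernels of $A$ and $D$ are $M$ and $S$.
By (K1), the class of $AD^{-1}$ in $K_1(R[1/q])$ comes from $\CC^*$. It is trivial,
because $\det(AD^{-1})=1$. By (K2), $AD^{-1}$ is a product of elementary matrices
over $R[1/q]$. Therefore $A\in\cT_n(R[1/(f\det A)])$ and $\ve(A)\le m$. \qed
\end{proof}

\section{Singular matrices}

Let $K$ have characteristic zero and $1\le r<n$. The polynomial functions on the set
of matrices of order $n$ and rank $r$ over $K$ form a commutative domain $R_r$. The
coordinate functions form the \emph{generic matrix of rank $r$}, which we denote by
$X^{(r)}$. Put $J=\diag(I_r,0)$.

\begin{definition}
We denote by $\ve_{n,r}$ the least degree of a polynomial $f$, nonzero in $R_r$,
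such that
\begin{equation}\label{rank}
X^{(r)}=GJH,\qquad G,H\in\cT_n(R_r[1/f]).
\end{equation}
\end{definition}

The exact triangular decomposition of \cite{M13} has this form. Completing $L$ and
$U$ in Theorem~\ref{ldu} by identity blocks, we get $f=\alpha^1\cdots\alpha^r$ and
$\ve_{n,r}\le\binom{r+1}2$.

\begin{theorem}[Generic matrix of rank $r$]\label{sing}
Put $s=n-r$. If $s=1$, then $\ve_{n,r}=\binom{r+1}2$. For every $s\ge1$,
$$\ve_{n,r}\le r+(r-s)+(r-2s)+\cdots,$$
where only the positive terms are taken. So $\ve_{n,r}<\binom{r+1}2$ if $r\ge2$ and
$s\ge2$.
\end{theorem}

\begin{proof}
(1) Let $s=1$, and let (\ref{rank}) hold. Choose $G_0,H_0\in GL_n(K)$ with
$f(G_0JH_0)\ne0$. Substitute $G_0\diag(Y,0)H_0$ for $X^{(r)}$, where $Y$ is the
generic matrix of order $r$. Then $f$ becomes a nonzero polynomial $q(Y)$ with
$\deg q\le\deg f$. Over $S=K[Y][1/q]$ we obtain
$$\diag(Y,0)=G'JH',\qquad G',H'\in\cT_n(S).$$
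The minors of order $r$ of the right side generate the unit ideal. So $\det Y$ is
invertible in $S$ and, being irreducible, divides $q$.

Divide $G'$ and $H'$ into blocks of orders $r$ and $1$. We have
$G'_{11}H'_{11}=Y$, $G'_{21}H'_{11}=0$ and $G'_{11}H'_{12}=0$. Hence $G'_{21}=0$ and
$H'_{12}=0$. Then
$$G'=\begin{pmatrix}I&G'_{12}\\0&G'_{22}\end{pmatrix}
\begin{pmatrix}G'_{11}&0\\0&1\end{pmatrix},$$
and the first factor is triangular, because $G'_{22}$ has order one. So
$\diag(G'_{11},1)$ lies in $\cT_n(S)$. The same holds for $\diag(H'_{11},1)$, and
therefore for $\diag(Y,1)$. Theorem~\ref{main} gives $\deg q-r\ge\binom r2$. Thus
$\deg f\ge\binom{r+1}2$.

(2) Let $f$ be the product of the minors $\alpha^r,\alpha^{r-s},\dots$ of positive
order. Block elimination over $R_r[1/f]$ gives
$$X^{(r)}=L\,\diag(B_1,\dots,B_k,0)\,U,$$
where $L$ and $U$ are unitriangular and the blocks $B_i$ are invertible of order at
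most $s$. Let $G_i$ be the block diagonal matrix which has $B_i$ in its own place,
$B_i^{-1}$ within the last $s$ rows and columns, and ones in the other diagonal
positions. It lies in $\cT_n(R_r[1/f])$ by Whitehead's identity
$$\begin{pmatrix}B&0\\0&B^{-1}\end{pmatrix}=
\begin{pmatrix}I&B\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-B^{-1}&I\end{pmatrix}
\begin{pmatrix}I&B\\0&I\end{pmatrix}\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$
Now $X^{(r)}=(LG_1\cdots G_k)JU$ has the form (\ref{rank}). \qed
\end{proof}

\section{Conclusion}

In characteristic zero, additional triangular factors do not lower the degree of
the extraneous denominators of the Bruhat decomposition for generic full matrices,
generic staircase matrices and generic matrices of corank one. They do lower it for
general complex linear matrices of order $n\ge4$ in two variables, where the exact
minimum has been found, and for generic matrices whose rank and corank are both at
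least two.

The proofs use derivations of $\CC$. They do not cover positive characteristic, and
Theorems~\ref{few} and~\ref{plane} say nothing about a particular matrix with
algebraic coefficients. We have not determined the exact minimum for two variables
and $d\ge2$, or for corank at least two.

\section{Example}

Let $n=3$ and $h=(2,3,3)$, so that $X_h$ is the generic Hessenberg matrix and
$\ell(h)=2$. Put $\Delta=\det X_h=auz-avq-bpz+cpq$. A Bruhat decomposition is
$$\begin{pmatrix}a&b&c\\p&u&v\\0&q&z\end{pmatrix}=
\begin{pmatrix}1&a&bp-au\\0&p&0\\0&0&pq\end{pmatrix}
\begin{pmatrix}0&0&1/(pq)\\1/p&0&0\\0&1/(pq)&0\end{pmatrix}
\begin{pmatrix}p&u&v\\0&q&z\\0&0&\Delta\end{pmatrix}.$$
Its extraneous denominator is $pq$. The LDU decomposition of the same matrix has
the extraneous denominator $a(au-bp)$, of degree three. By Theorem~\ref{main}, in
characteristic zero no product of triangular matrices gives degree less than two.

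\begin{thebibliography}{99}

\bibitem{Ba}
Bareiss E.H.: Sylvester's identity and multistep integer-preserving Gaussian
elimination. Math. Comp. 22, 565--578 (1968).

\bibitem{DPS}
Dumas J.-G., Pernet C., Sultan Z.: Fast computation of the rank profile matrix and
the generalized Bruhat decomposition. J. Symbolic Comput. 83, 187--210 (2017).

\bibitem{Gr}
Grigoriev D.: Additive complexity in directed computations. Theoretical Computer
Science 19, 39--67 (1982).

\bibitem{vdK}
van der Kallen W.: $SL_3(\CC[X])$ does not have bounded word length. In: Algebraic
K-theory, Lecture Notes in Math. 966, 357--361. Springer (1982).

\bibitem{Ko}
Koll\'ar J.: Rational Curves on Algebraic Varieties. Springer (1996).

\bibitem{KW}
Kostant B., Wallach N.: Gelfand--Zeitlin theory from the perspective of classical
mechanics. I. In: Studies in Lie Theory, Progr. Math. 243, 319--364. Birkh\"auser
(2006).

\bibitem{Kr}
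Krusemeyer M.I.: Fundamental groups, algebraic K-theory, and a problem of Abhyankar.
Invent. Math. 19, 15--47 (1973).

\bibitem{M13}
Malaschonok G.I.: Generalized Bruhat decomposition in commutative domains. In: CASC
2013, LNCS 8136, 231--242. Springer (2013). arXiv:1702.07248.

\bibitem{M20}
Malaschonok G.I.: LDU factorization. arXiv:2011.04108 (2020).

\bibitem{MJK}
Middeke J., Jeffrey D.J., Koutschan C.: Common factors in fraction-free matrix
decompositions. arXiv:2005.12380 (2020).

\bibitem{Mi}
Milnor J.: Introduction to Algebraic K-Theory. Princeton University Press (1971).

\bibitem{Mu}
Mumford D.: Rational equivalence of 0-cycles on surfaces. J. Math. Kyoto Univ. 9,
195--204 (1969).

\bibitem{PW}
Polyakov A.M., Wiegmann P.B.: Goldstone fields in two dimensions with multivalued
actions. Phys. Lett. B 141, 223--228 (1984).

\bibitem{Su}
Suslin A.A.: On the structure of the special linear group over polynomial rings.
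Math. USSR Izv. 11, 221--238 (1977).

\bibitem{Va}
Vaserstein L.N.: On the stabilization of the general linear group over a ring. Math.
USSR Sb. 8, 383--400 (1969).

\bibitem{We}
Weibel C.A.: The K-book: An Introduction to Algebraic K-theory. American
Mathematical Society (2013).

\bibitem{ZJ}
Zhou W., Jeffrey D.J.: Fraction-free matrix factors: new forms for LU and QR factors.
Front. Comput. Sci. China 2, 67--80 (2008).

\end{thebibliography}
\end{document}
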